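\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\fn}{\mathsf{f}}
\newcommand{\cl}{\mathsf{c}}
\newcommand{\su}{\mathsf{s}}
\newcommand{\ze}{\mathsf{o}}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}

\title{Uncomputable variants and normal forms under the Finite Variant Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protocol verifiers exploit the Finite Variant Property (FVP) by choosing normal forms for messages and describing each function symbol on them by finitely many valid rules. For a convergent presentation with the FVP, both the normal forms and the rules can be computed. We prove that in general neither can. This remains true if the verifier abandons reduction orders, picks arbitrary representatives, adds defined symbols, and works modulo any finite non-trivial background theory over other symbols, such as AC, Exclusive-Or or Abelian groups with a homomorphism. First, we construct a finite theory with the FVP for which every suitable choice of normal forms computes a completion of Peano arithmetic. Second, we construct a computable sequence of finite theories, all having the FVP for the same decidable reduction order, for which no algorithm produces complete sets of rules.
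\end{abstract}

\section{Introduction}

A symbolic protocol verifier represents messages by terms, and the algebra of cryptographic primitives by a finite set of equations $E$. Its search repeatedly asks for unifiers modulo $E$. To find them, tools such as ProVerif, Tamarin and Maude-NPA fix a normal form for each message and describe the action of each function symbol on normal forms by finitely many rules. For decryption, these are $\mathsf{dec}(\mathsf{enc}(x,y),y)\to x$ and $\mathsf{dec}(x,y)\to\mathsf{dec}(x,y)$. What remains is syntactic unification, or unification modulo a built-in background theory such as associativity and commutativity (AC). The \emph{finite variant property} (FVP) of Comon-Lundh and Delaune~\cite{CD} expresses that such a description exists when normal forms are the least terms for a given order.

When $E$ is presented by a convergent rewrite system, the algorithmic situation is well understood. Normal forms are obtained by rewriting, and folding variant narrowing finds the rules whenever the FVP holds~\cite{ESM}. The property is undecidable~\cite{BGLN} but semi-decidable~\cite{CME}.

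Some useful equations, such as the commutation of Diffie--Hellman exponents, cannot be oriented. Blanchet, Abadi and Fournet~\cite{BAF} gave a procedure that generates rules for linear theories. Cheval and Fontaine~\cite{CF} extended it to arbitrary theories and to backgrounds such as AC. Their procedure is correct whenever it succeeds, but its termination depends on the reduction order in use. They point to further orders and richer backgrounds as ways to widen its scope. One would like to know whether this line of work can end in a procedure that succeeds on \emph{every} theory with the FVP.

An obstruction for a particular order cannot settle this question. Abelian groups, for instance, fail to have the FVP for their usual presentation and have it for Lankford's~\cite{CD}. A verifier does not even need its normal forms to come from an order, or their subterms to be normal. A negative answer must therefore deal with all possible choices of representatives.

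\subsubsection*{Our contributions}
We give such an answer. Below, a \emph{background} is any finite non-trivial theory over symbols disjoint from those of $E$, and rules are required to be valid equations.
\begin{itemize}
\item We construct a finite theory with the FVP such that, modulo every background, every choice of normal forms described by finitely many rules computes a completion of Peano arithmetic (Theorem~\ref{th:nf}). In particular, no decidable order and no convergent presentation witnesses its FVP. The bound is exact for the theories that the framework of~\cite{CF} handles modulo the empty theory.
\item We construct a computable sequence of finite theories, all with the FVP for one decidable order, such that no algorithm finds for each of them a background and a complete set of rules (Theorem~\ref{th:rules}). Knowing that the FVP holds, and for which order, thus does not allow one to compute variants.
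\item Both results come from a translation of colouring constraints into equations that only change a root symbol. A solution of the constraints yields an order with the FVP. Conversely, a solution can be recovered from any normal forms described by finitely many rules.
\end{itemize}

The closest earlier negative results known to us are the undecidability of the FVP for convergent systems~\cite{BGLN} and of ground reducibility for ordered rewriting~\cite{CNNR}. In both, the normal forms are fixed in advance. Our use of inseparable sets follows the non-recursive tilings of Hanf and Myers~\cite{HM}. The families of terms in Section~\ref{sec:descent} are modelled on iterated line digraphs, familiar from Linial's lower bound for distributed colouring~\cite{Linial}.

\subsubsection*{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:free} defines variants without an order and states the main results. Section~\ref{sec:transl} presents the translation, whose two directions are proved in Sections~\ref{sec:order} and~\ref{sec:descent}. Section~\ref{sec:main} derives the main results and Section~\ref{sec:disc} discusses their scope.

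\section{Preliminaries}\label{sec:prelim}

\subsection{Terms and equational theories}

Terms are built from a finite signature, variables, and a countably infinite set $\N$ of names. A term without variables is \emph{ground}. A \emph{theory} $E$ is a finite set of equations without names, and $=_E$ is the congruence generated by their instances. It is \emph{non-trivial} if it does not identify all terms. We write $\vec t$ for a tuple of terms and apply maps and relations to tuples componentwise.

\subsection{Ordering terms}

A \emph{reduction order} is a well-founded strict order closed under contexts and substitutions. As in~\cite{CF}, it is \emph{strong} if it is total on ground terms and invariant under order-preserving renamings of names. For ground $t$, we then write $\min(t)$ for the least ground term equal to $t$ modulo the theory under consideration. Modulo a subtheory $B$, orders are required to be compatible with $=_B$ and total on its ground classes, and $\min(t)$ is determined up to $=_B$.

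\subsection{Finite variant property}

A theory $E$ has the \emph{FVP modulo $B\subseteq E$} for $>$ if every term $t$ has finitely many \emph{variants} $(t',\theta)$, with $t\theta=_E t'$, such that for each ground instance $t\sigma$, the term $\min(t\sigma)$ is $B$-equal to an instance of one of the $t'$~\cite{CD,CF}.

A \emph{syntactic rewrite theory} is a pair $(>,\R)$, where $>$ is a strong reduction order and $\R$ is a finite set of rules $g(\vec l)\to r$. We require that the variables of $r$ occur in $\vec l$, and that $\R$ contains the \emph{identity rule} $g(\vec x)\to g(\vec x)$ of each symbol. The pair \emph{mimics} $E$ if its rules hold in $E$ and, for each $g$ and all minimal ground terms $\vec t$, some rule and some $\sigma$ satisfy $\vec l\sigma=\vec t$ and $r\sigma=\min(g(\vec t))$.

This is the notion of~\cite[Sec.~III]{CF} with the other three components empty. The definition there also covers terms with variables, by renaming variables to fresh names, so it follows from the ground case. A non-trivial theory that is mimicked in this way has the FVP modulo $\emptyset$ for $>$~\cite[Sec.~IV]{CF}.

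\subsection{Computability}

We write $\varphi_e$ for the $e$-th partial computable function and $W_e$ for its domain. An oracle has \emph{PA degree} if it computes a complete consistent extension of Peano arithmetic. No computable oracle does. Each of the following is equivalent to having PA degree~\cite{JS,Soare}:
\begin{itemize}
\item computing a set that contains $\{e\mid\varphi_e(e)=1\}$ and is disjoint from $\{e\mid\varphi_e(e)=0\}$;
\item computing a member of each non-empty effectively closed subset of $D^{\mathbb N}$, for $D$ finite.
\end{itemize}

\section{Variants without an order}\label{sec:free}

Let $E$ be a theory over $\F$. A \emph{background} is a non-trivial theory $B$ over a signature $\G$ disjoint from $\F$. Both $B$ and $\G$ may be empty. Terms may now use both signatures, and $\equiv$ denotes $=_{E\cup B}$. A rule $g(\vec l)\to r$ without names is \emph{valid} if $g(\vec l)\equiv r$. We put no condition on its variables.

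\begin{definition}\label{def:coherent}
Let $\R$ be a finite set of valid rules and $S$ a set of ground terms closed under subterms. A map $\rho$ from $S$ to ground terms is \emph{$\R$-coherent} when:
\begin{enumerate}[label=\textbf{C\arabic*}]
\item $\rho(t)\equiv t$ for all $t\in S$;
\item $t\equiv t'$ implies $\rho(t)=_B\rho(t')$ for all $t,t'\in S$;
\item for each $g(\vec t)\in S$, there are a rule $g(\vec l)\to r$ in $\R$ and a ground substitution $\sigma$ with $\rho(\vec t)=_B\vec l\sigma$ and $\rho(g(\vec t))=_B r\sigma$.
\end{enumerate}
The set $\R$ is \emph{complete} for $E$ modulo $B$ if every finite such $S$ has an $\R$-coherent map. A \emph{normaliser} of $E$ modulo $B$ is a map on all ground terms that is $\R$-coherent for some $\R$.
\end{definition}

\begin{example}\label{ex:normalisers}
If a rewrite theory in the general sense of~\cite{CF} mimics $E\cup B$ and performs unification modulo $B$, then $\min$ is a normaliser and the rules are complete. If a $B$-convergent system for $E\cup B$ has the FVP in the sense of~\cite{ESM}, then its normal-form map is a normaliser. The rules are $g(\vec x\theta)\to r$, for the most general variants $(r,\theta)$ of the terms $g(\vec x)$.
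\end{example}

Completeness is the least one can ask of $\R$. To \emph{evaluate} a system of equations, as in~\cite{BAF,CF}, one proceeds from the leaves upwards. Each application $g(\vec u)$ is replaced by the right-hand side of a renamed rule $g(\vec l)\to r$, and the equations $\vec u=\vec l$ are added.

\begin{lemma}
Let $\R$ be a finite set of valid rules. If every finite system solvable modulo $E\cup B$ has an evaluation solvable modulo $B$, then $\R$ is complete.
\end{lemma}

\begin{proof}
Given a finite $S$, take variables $x_t$ for $t\in S$, with $x_t=x_{t'}$ exactly when $t\equiv t'$. Consider the equations $a=x_a$ for the names in $S$, and $g(x_{t_1},\dots,x_{t_p})=x_t$ for $t=g(t_1,\dots,t_p)\in S$. They are solvable modulo $E\cup B$. Let $\theta$ be a ground solution modulo $B$ of an evaluation, and set $\rho(t)=x_t\theta$. Then C2 and C3 hold by construction. C1 follows from validity by induction on $t$.
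\end{proof}

We can now state the main results.

\begin{theorem}[Normal forms]\label{th:nf}
There is a non-trivial theory $E_*$, mimicked by a syntactic rewrite theory, such that every normaliser of $E_*$ modulo any background has PA degree.

Conversely, an oracle of PA degree computes a normaliser modulo $\emptyset$ for each non-trivial theory that is mimicked by a syntactic rewrite theory.
\end{theorem}

\begin{corollary}\label{cor:orders}
The theory $E_*$ has the FVP modulo $\emptyset$. However:
\begin{enumerate}[label=(\alph*)]
\item if $B$ consists of the AC axioms for zero or more new symbols, then $E_*\cup B$ has the FVP modulo $B$ for no decidable reduction order;
\item if $B$ is a background with decidable matching, then $E_*\cup B$ has no $B$-convergent presentation with the FVP in the sense of~\cite{ESM}.
\end{enumerate}
\end{corollary}

\begin{theorem}[Rules]\label{th:rules}
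There are a finite signature, a decidable strong reduction order $>$, and a computable sequence $(E_x)_{x\in\mathbb N}$ of theories over that signature such that:
\begin{enumerate}[label=(\alph*)]
\item every $E_x$ has the FVP modulo $\emptyset$ for $>$;
\item no algorithm returns, for every $x$, a background $B$ and a set of rules complete for $E_x$ modulo $B$.
\end{enumerate}
\end{theorem}

\begin{remark*}
The lower bounds persist if one adds symbols outside $\F\cup\G$ with explicit definitions $g(\vec x)=t$. Expanding the definitions is computable, commutes with substitution, and preserves validity and $=_B$. It therefore turns complete sets and normalisers for the extended theory into ones for the original theory.
\end{remark*}

\section{From constraints to equational theories}\label{sec:transl}

\subsection{Constraint systems}

Let $\Delta$ be a finite signature containing a constant $\ze$ and a unary symbol $\su$. Let $\T(\Delta)$ be its set of terms without variables or names. We write $\bar\ell$ for $\su^\ell(\ze)$, and $|t|$ for the number of consecutive symbols $\su$ at the root of a term $t$. Let $K\supseteq\{0,1\}$ be a finite set of \emph{colours}, and let $n$ be a distinguished variable.

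\begin{definition}
A \emph{constraint system} $\Gamma$ is a finite family $(\alpha_k,\beta_k,A_k)_{k\in I}$, where $\alpha_k,\beta_k$ are terms over $\Delta$ and variables, and $\emptyset\ne A_k\subseteq K^2$. It always includes the \emph{idle} constraint $(x,y,K^2)$, with index $*$, and the \emph{diagonal} constraint $(x,x,\{(i,i)\mid i\in K\})$, where $x,y,n$ are distinct.

An \emph{instance} of $k$ is a pair $(\alpha_k\sigma,\beta_k\sigma)$, where $\sigma$ maps variables to $\T(\Delta)$. It is \emph{at level $\ell$} if $n\sigma=\bar\ell$. A \emph{colouring} $\lambda:\T(\Delta)\to K$ satisfies it if $(\lambda(\alpha_k\sigma),\lambda(\beta_k\sigma))\in A_k$.

We say that $\lambda$ \emph{solves $\Gamma$ at level $\ell$} if it satisfies all instances at level $\ell$. It \emph{solves $\Gamma$ above $N$} if it satisfies all instances with $|n\sigma|\ge N$.
\end{definition}

Every colouring satisfies the idle and diagonal constraints, so we leave them implicit. If $n$ does not occur in $\Gamma$, levels play no role.

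\begin{example}
Let $K$ be a set of Wang tiles and $\mathsf p$ a binary symbol. The pairs $(\mathsf p(x,y),\mathsf p(\su(x),y))$ and $(\mathsf p(x,y),\mathsf p(x,\su(y)))$, with the horizontal and vertical matching relations, express that the quadrant is tiled.
\end{example}

\subsection{The theory of a constraint system}

The signature $\F$ consists of $\Delta$, a new constant for each $k\in I$, a symbol $\fn$ of arity four, and a binary symbol $\cl_i$ for each $i\in K$.

A term $\cl_i(v,q)$ is a \emph{cell}, with \emph{colour} $i$, \emph{content} $v$ and \emph{label} $q$. A term $u$ rooted by $\fn$ is a \emph{node}. If its third argument is a cell, we call it the \emph{left cell} of $u$ and write $\lft(u)$ for its content. The \emph{right cell} and $\rgt(u)$ refer in the same way to the fourth argument.

For $k\in I$ and $a,b,i,j\in K$, define
\begin{align*}
V&=\fn(n,v_1,v_2,v_3),\\
X_k^i&=\fn(\_,\_,\_,\cl_i(V,\alpha_k)),\\
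Y_k^j&=\fn(\_,\_,\cl_j(V,\beta_k),\_),\\
P_k^{abij}&=\fn\bigl(\su(\su(n)),k,\cl_a(X_k^i,\_),\cl_b(Y_k^j,\_)\bigr).
\end{align*}
Here $v_1,v_2,v_3$ are new variables, and each $\_$ stands for a further new variable. The set $\Pat$ of \emph{patterns} consists of the two \emph{base patterns} $\fn(\bar0,\_,\_,\_)$ and $\fn(\bar1,\_,\_,\_)$, and of all $P_k^{abij}$ with $(i,j)\in A_k$.

\begin{definition}
With $z$ a new variable, the theory of $\Gamma$ is
\[
E_\Gamma=\{\cl_i(P,z)=\cl_j(P,z)\mid P\in\Pat,\ i,j\in K\}.
\]
A term is \emph{unlocked} if it is $E_\Gamma$-equal to an instance of a pattern. A cell is \emph{free} if its content is unlocked.
\end{definition}

Thus a node is unlocked when its two children share a child $V$, and the two cells containing $V$ can be given colours allowed by the constraint that the node names. If $V$ is itself unlocked, this can always be arranged. Showing that a node is unlocked may therefore require going arbitrarily deep. A solution of $\Gamma$ avoids this, because it tells us how to colour the free cells in advance.

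The \emph{skeleton} of a term is obtained by replacing every $\cl_i$ by $\cl_0$. The next lemma holds for terms over $\F$, with any variables and names.

\begin{lemma}\label{lem:structure}
Let $E=E_\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item If $u=_E u'$, then $u$ and $u'$ have the same skeleton, and their subterms at each position are $E$-equal.
\item $\cl_i(v,q)=_E\cl_j(v',q')$ if and only if $v=_E v'$, $q=_E q'$, and either $i=j$ or $v$ is unlocked.
\end{enumerate}
\end{lemma}

\begin{proof}
An equational step only changes the colour of one cell, whose content is an instance of a pattern. Each subterm is then unchanged or undergoes one step, which gives (a). If $i\ne j$ in (b), some step changes the root. At that moment the content is an instance of a pattern and is $E$-equal to $v$. The converse follows from the definition of $E_\Gamma$.
\end{proof}

In particular, $E_\Gamma$ is non-trivial and has finite equivalence classes. The two directions of the translation are as follows.

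\begin{theorem}\label{th:pos}
Each colouring $\lambda$ determines a strong reduction order $>_\lambda$, which depends only on $\lambda$ and $\F$ and is decidable relative to $\lambda$. If $\lambda$ solves $\Gamma$ above some $N$, then a syntactic rewrite theory $(>_\lambda,\R)$ mimics $E_\Gamma$.
\end{theorem}

\begin{theorem}\label{th:neg}
From $\Gamma$, a background $B$ and a finite set $\R$ of rules valid for $E_\Gamma\cup B$, one can compute a number $d$ such that:
\begin{enumerate}[label=(\alph*)]
\item if $\R$ is complete, then $\Gamma$ has a solution at some level $\ell\le d$;
\item every $\R$-coherent map on all ground terms computes a solution of $\Gamma$ at some level $\ell\le d$.
\end{enumerate}
\end{theorem}

\section{From colourings to rewrite theories}\label{sec:order}

We prove Theorem~\ref{th:pos}, writing $E$ for $E_\Gamma$.

For a ground term $q$, let $\hat q\in\T(\Delta)$ be obtained by replacing each maximal subterm not rooted in $\Delta$ by $\ze$. It depends only on the skeleton of $q$. For a term $\alpha$ over $\Delta$ and variables we have $\widehat{\alpha\sigma}=\alpha\hat\sigma$, where $x\hat\sigma=\widehat{x\sigma}$.

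A ground cell $\cl_i(v,q)$ is \emph{wrong} if $i\ne\lambda(\hat q)$. A ground term is \emph{normal} if none of its free cells is wrong. By Lemma~\ref{lem:structure}, the members of an $E$-class have their free cells at the same positions, and are obtained from one another by recolouring these cells arbitrarily. Each class therefore contains exactly one normal term, and it has strictly fewer wrong cells than the other members. Subterms of normal terms are normal.

The next lemma is proved in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:order}
There is a strong reduction order $>_\lambda$, depending only on $\lambda$ and $\F$ and decidable relative to $\lambda$, for which the least term of each ground $E$-class is its normal term.
\end{lemma}

It remains to recognise unlocked normal terms by finitely many patterns. Let $\Pat_0=\Pat$. To obtain $\Pat_{m+1}$, add to $\Pat_m$ the terms $P_k^{abij}\theta$, for \emph{all} $k,a,b,i,j$, where $\theta$ is a most general syntactic unifier of $V$ with a renamed member of $\Pat_m$.

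These sets are finite up to renaming, and their members are unlocked. Indeed, $V\theta$ is unlocked by induction, so the two cells containing it can be recoloured with a pair from $A_k$.

\begin{lemma}\label{lem:bounded}
Assume that $\lambda$ solves $\Gamma$ above $N$. Let $u$ be normal and unlocked, with first argument $t$. Then $u$ is an instance of a member of $\Pat_{\min(|t|,N)}$.
\end{lemma}

\begin{proof}
We use induction on $|t|$. Write $u=_E P\sigma$ with $P\in\Pat$ and $\sigma$ normal. If $P$ is a base pattern, then $u$ is an instance of it.

Otherwise $P=P_k^{abij}$ with $(i,j)\in A_k$. At each position of a variable $x$ in $P$, the subterm of $u$ is normal and $E$-equal to $x\sigma$, hence identical to it. So $u=P_k^{a'b'i'j'}\sigma$ for some colours $a',b',i',j'$. Let $v=V\sigma$.
\begin{itemize}
\item If $v$ is not unlocked, then $(i',j')=(i,j)$ by Lemma~\ref{lem:structure}. Hence $u$ is an instance of a member of $\Pat_0$.
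\item If $v$ is unlocked and $|n\sigma|\ge N$, normality gives $(i',j')=(\lambda(\alpha_k\hat\sigma),\lambda(\beta_k\hat\sigma))$. This pair belongs to $A_k$, since $|n\hat\sigma|=|n\sigma|$. The conclusion is the same.
\item If $v$ is unlocked and $m=|n\sigma|<N$, then by induction $v$ is an instance of a member of $\Pat_m$. Hence $u$ is an instance of a member of $\Pat_{m+1}$. As $|t|=m+2$, we have $m+1\le\min(|t|,N)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Let $\R$ consist of the identity rules and of all rules $\cl_i(P,z)\to\cl_j(P,z)$ with $P\in\Pat_N$ and $z$ new. These rules are valid. If $\vec t$ are normal, then $g(\vec t)$ is normal unless its root is a wrong free cell. In that case its normal form is obtained by recolouring the root, and Lemma~\ref{lem:bounded} provides a rule that does so.
\end{proof}

\section{From normal forms to colourings}\label{sec:descent}

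We now prove Theorem~\ref{th:neg}. One cannot simply read a colouring off the representatives of cells, since a coherent map may recolour a cell differently in each context. Instead, we cut all representatives at a fixed depth. The cut respects the rules, so a large family of nodes remains unlocked after it. The repeated subterm $V$ then forces all copies of a grandchild to agree, whatever their context. Either the colours around some grandchild solve $\Gamma$, or all grandchildren are unlocked and the argument repeats one level lower. It must stop before it passes the cut.

\subsection{The combined algebra}

Extend $\N$ to $\N'$ by adding a name $\nu_t$ for each $B$-class of ground terms $t$ over $\N$. Let $\M$ be the algebra of ground terms over $\N'$ modulo $\equiv$, and write $[t]$ for the class of $t$. Let $\pi$ be the endomorphism of $\M$ that fixes $\N$ and maps $\nu_t$ to $[t]$.

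We use the description of this algebra given by Baader and Schulz~\cite{BS}. Since $E_\Gamma$ and $B$ are non-trivial and have disjoint signatures, there is a partition $\M=\N'\uplus U_\F\uplus U_\G$ such that:
\begin{itemize}
\item as an $\F$-algebra, $\M$ is the free $E_\Gamma$-algebra on $\N'\cup U_\G$;
\item as a $\G$-algebra, $\M$ is the free $B$-algebra on $\N'\cup U_\F$.
\end{itemize}
It is obtained by closing freely under each signature in turn, the new elements serving as generators for the other signature.

Lemma~\ref{lem:structure} therefore applies in $\M$, where an element is unlocked if it is a value of a pattern. The elements with a root in $\F$ are those of $U_\F$. Their arguments are unique, and their root is unique except for the colour of a free cell. In particular, $\lft$ and $\rgt$ are well-defined partial maps on $\M$.

\subsection{Cutting terms}

For a ground term $t$ over $\N$ and $m\ge0$, define $T_m(t)$ as follows. If $t$ is a name or is rooted in $\Delta\cup I$, then $T_m(t)=t$. For $g\in\G$, let $T_m(g(\vec t))=g(T_m(\vec t))$. If $t$ is a node or a cell, let $T_0(t)=\nu_t$, and
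\begin{align*}
T_{m+1}(\fn(t_1,t_2,t_3,t_4))&=\fn(t_1,t_2,T_m(t_3),T_m(t_4)),\\
T_{m+1}(\cl_i(t_1,t_2))&=\cl_i(T_m(t_1),t_2).
\end{align*}
Write $\tau_m(t)=[T_m(t)]$, and let $\M_m$ be the image of $\tau_m$. The following properties are proved in Appendix~\ref{app:cut}.

\begin{lemma}\label{lem:cut}
The maps $\tau_m$ satisfy:
\begin{enumerate}[label=\textbf{T\arabic*}]
\item $\pi(\tau_m(t))=[t]$.
\item If $t=_B t'$, then $\tau_m(t)=\tau_m(t')$.
\item From a valid rule $l\to r$ one can compute $d$ such that $\tau_m(l\sigma)=\tau_m(r\sigma)$ for all $m\ge d$ and all ground $\sigma$ over $\N$.
\item If $w\in\M_m$ and $\rgt(w)$ is defined, then $m\ge2$ and $\rgt(w)\in\M_{m-2}$.
\end{enumerate}
\end{lemma}

Fix $d$ satisfying T3 for all rules of $\R$.

\subsection{Towers}

Let $Q\subseteq\T(\Delta)$ be non-empty. We define sets of nodes $L_\ell$, which are finite when $Q$ is. Let $L_0=\{\fn(\bar0,*,\ze,\ze)\}$. For $\ell\ge1$, the set $L_\ell$ consists of the terms
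\[
\fn(\bar\ell,k,\cl_0(x,q),\cl_0(y,q')),\quad x,y\in L_{\ell-1},\ q,q'\in Q,
\]
that meet the following conditions. If $\ell=1$, then $k=*$. If $\ell\ge2$, then $\rgt(x)=\lft(y)$, and the labels of the right cell of $x$ and of the left cell of $y$ form an instance of $k$ at level $\ell-2$.

\begin{lemma}\label{lem:tower}
Every member of $L_\ell$ is unlocked. Moreover, for $v\in L_\ell$ and $q\in Q$, some member of $L_{\ell+1}$ has right cell $\cl_0(v,q)$, and some member has left cell $\cl_0(v,q)$.
\end{lemma}

\begin{proof}
Members of $L_0$ and $L_1$ match a base pattern. For $\ell\ge2$, the shared grandchild is unlocked by induction. Recolouring its two cells with a pair from $A_k$ gives an instance of a pattern.

The second claim is clear for $\ell=0$. For $\ell\ge1$, induction gives $u\in L_\ell$ with $\rgt(u)=\lft(v)$. Then $\fn(\overline{\ell+1},*,\cl_0(u,q),\cl_0(v,q))$ belongs to $L_{\ell+1}$. The case of the left cell is symmetric.
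\end{proof}

\begin{definition}
A \emph{lift} of $L_\ell$ is a map $\phi_\ell:L_\ell\to\M$ such that each $\phi_\ell(u)$ is unlocked and $\pi(\phi_\ell(u))=[u]$. A map $\phi_{\ell+1}$ \emph{rests on} $\phi_\ell$ if, for all $u\in L_{\ell+1}$,
\begin{align*}
\lft(\phi_{\ell+1}(u))&=\phi_\ell(\lft(u)),\\
\rgt(\phi_{\ell+1}(u))&=\phi_\ell(\rgt(u)).
\end{align*}
\end{definition}

Let $S_Q$ be the set of subterms of the cells $\cl_0(u,\ze)$ and $\cl_1(u,\ze)$, for $u\in L_{d+1}\cup L_{d+2}$.

\begin{lemma}\label{lem:start}
If $\rho$ is $\R$-coherent on $S_Q$, then $\phi_{d+2}=\tau_{d+2}\circ\rho$ and $\phi_{d+1}=\tau_d\circ\rho$ are lifts of $L_{d+2}$ and $L_{d+1}$, and the first rests on the second.
\end{lemma}

\begin{proof}
Let $\psi_m=\tau_m\circ\rho$. By T1 and C1, $\pi(\psi_m(t))=[t]$. For $m\ge d$ and $g(\vec t)\in S_Q$, properties C3, T2 and T3 give $\psi_{m+1}(g(\vec t))=\tau_{m+1}(g(\rho(\vec t)))$. Using C1, we obtain
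\begin{align*}
\psi_{m+1}(\fn(\vec t))&=\fn([t_1],[t_2],\psi_m(t_3),\psi_m(t_4)),\\
\psi_{m+1}(\cl_i(t_1,t_2))&=\cl_i(\psi_m(t_1),[t_2]).
\end{align*}
Hence $\psi_{d+2}$ rests on $\psi_d$.

Now let $u\in L_{d+1}\cup L_{d+2}$. It is unlocked, so $\cl_0(u,\ze)\equiv\cl_1(u,\ze)$. By C2 and T2, these two cells have the same image under $\psi_{m+1}$. Thus $\cl_0(\psi_m(u),\ze)=\cl_1(\psi_m(u),\ze)$ in $\M$, and $\psi_m(u)$ is unlocked by Lemma~\ref{lem:structure}.
\end{proof}

\subsection{Descending a tower}

\begin{lemma}\label{lem:descent}
Let $\phi_{\ell+2}$ be a lift resting on a lift $\phi_{\ell+1}$. Then either $\phi_{\ell+1}$ rests on a lift of $L_\ell$, or some $\lambda:Q\to K$ satisfies all instances at level $\ell$ that lie in $Q^2$.
\end{lemma}

\begin{proof}
Let $u\in L_{\ell+2}$ have second argument $k$, and let $x=\lft(u)$ and $y=\rgt(u)$. The element $\phi_{\ell+2}(u)$ is a value of a pattern. Applying $\pi$ shows that $[u]$ is a value of the same pattern. Given the first two arguments of $u$, this pattern is some $P_k^{abij}$. We deduce:
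\begin{itemize}
\item[($\star$)] there are $w\in\M$ and $(i,j)\in A_k$ such that the right cell of $\phi_{\ell+1}(x)$ has the form $\cl_i(w,\cdot)$ and the left cell of $\phi_{\ell+1}(y)$ has the form $\cl_j(w,\cdot)$.
\end{itemize}

Fix $v\in L_\ell$. By Lemma~\ref{lem:tower}, there are $x,y\in L_{\ell+1}$ with $\rgt(x)=v=\lft(y)$. Any such $x$ and any such $y$ are the children of a member of $L_{\ell+2}$ that names the idle constraint. So ($\star$) gives
\[
\rgt(\phi_{\ell+1}(x))=\lft(\phi_{\ell+1}(y)),
\]
and this element depends only on $v$. Call it $\phi_\ell(v)$. Then $\phi_{\ell+1}$ rests on $\phi_\ell$. Since $\pi$ is a homomorphism and arguments are unique, $\pi(\phi_\ell(v))=[v]$. If every $\phi_\ell(v)$ is unlocked, then $\phi_\ell$ is a lift.

Otherwise, fix $v$ such that $\phi_\ell(v)$ is not unlocked. A cell of $\M$ with this content has a unique colour. For each $q\in Q$, choose $x_q\in L_{\ell+1}$ with right cell $\cl_0(v,q)$ and $y_q\in L_{\ell+1}$ with left cell $\cl_0(v,q)$. Let $\lambda(q)$ be the colour of the right cell of $\phi_{\ell+1}(x_q)$, and $\mu(q)$ the colour of the left cell of $\phi_{\ell+1}(y_q)$.

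If $(q,q')\in Q^2$ is an instance of $k$ at level $\ell$, then $x_q$ and $y_{q'}$ are the children of a member of $L_{\ell+2}$ that names $k$. By ($\star$), $(\lambda(q),\mu(q'))\in A_k$. The diagonal constraint gives $\lambda=\mu$, so $\lambda$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Let $\rho$ be coherent on $S_Q$. Start from Lemma~\ref{lem:start} and apply Lemma~\ref{lem:descent} for $\ell=d,d-1,\dots,0$, as long as it produces a lift. If it always did, $\rgt$ could be applied $d+1$ times to a value of $\phi_{d+1}$. These values lie in $\M_d$, so this contradicts T4. We therefore obtain a colouring of $Q$ at some level $\ell\le d$.

For (a), apply this to an increasing sequence of finite sets $Q$ with union $\T(\Delta)$. Some level $\ell\le d$ occurs infinitely often. As $K$ is finite, compactness gives a solution at that level.

For (b), take $Q=\T(\Delta)$, so that the sets $L_m$ are decidable. Fix the level $\ell$ and the node $v$ at which the descent stops. Given $q$, we can compute a choice of $x_q$. By Lemma~\ref{lem:tower}, we can also find $u\in L_{d+1}$ with $\rgt^{d-\ell}(u)=x_q$. Then
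\[
\phi_{\ell+1}(x_q)=\rgt^{d-\ell}([T_d(\rho(u))]).
\]
Equality in $\M$ is recursively enumerable when each $\nu_t$ is represented by $t$. We can thus search for a term equal to $T_d(\rho(u))$ to which $\rgt$ applies syntactically $d-\ell+1$ times. Such a term exists. The last cell traversed denotes the right cell of $\phi_{\ell+1}(x_q)$, whose unique colour is $\lambda(q)$. Hence $\rho$ computes $\lambda$.
\end{proof}

\section{Proofs of the main results}\label{sec:main}

We use deterministic counter machines with two inputs, which compute all partial computable functions~\cite{Minsky}. Each state $p$ becomes a symbol of $\Delta$. A term $p(t,y,z,\vec x)$ is \emph{read} as the configuration with state $p$ and counters $|\vec x|$, together with a clock $|t|$ and stored inputs $|y|,|z|$. With $p_0$ the initial state, let
\[
\mathit{init}(y,z)=p_0(\ze,y,z,y,z,\ze,\dots,\ze).
\]
Each transition gives a \emph{step pair} $(p(t,y,z,\vec u),p'(\su(t),y,z,\vec u'))$. The counter concerned changes from $x$ to $\su(x)$ for an increment and from $\su(x)$ to $x$ for a decrement. It is $\ze$ on both sides for a successful zero test. The other counters are unchanged variables. In every instance of a step pair, the second term is read as the successor of the first.

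\begin{proof}[Proof of Theorem~\ref{th:nf}]
Take a machine with final states $h_0,h_1$ that reaches $h_i$ on input $(e,0)$ exactly when $\varphi_e(e)=i$. Let $K=\{0,1\}$. The system $\Gamma$ requires equal colours on each step pair. For $i\in K$, it also contains $(\alpha,\alpha,\{(i,i)\})$ with $\alpha=h_i(t,y,z,\vec x)$. The variable $n$ does not occur.

Give colour $1$ to the terms read as configurations from which the machine reaches $h_1$, and colour $0$ to all others. This solves $\Gamma$ above $0$. By Theorem~\ref{th:pos}, $E_*=E_\Gamma$ is mimicked by a syntactic rewrite theory.

By Theorem~\ref{th:neg}(b), every normaliser of $E_*$ computes a solution $\lambda$. If $\varphi_e(e)=i$ with $i\in K$, following the run shows that $\lambda(\mathit{init}(\bar e,\bar0))=i$. So the normaliser computes a separating set, and has PA degree.

For the converse, let $(>,\R)$ mimic a non-trivial theory $E$. Names are minimal. Indeed, a term equal to a name $a$ contains $a$ by non-triviality, so it cannot be smaller than $a$ by well-foundedness.

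Consider maps $\chi$ assigning a rule of $\R$ to each ground term other than a name. Define $\rho_\chi(a)=a$ for names. Define $\rho_\chi(g(\vec t))=r\sigma$ when $\chi(g(\vec t))$ is a rule $g(\vec l)\to r$ with $\vec l\sigma=\rho_\chi(\vec t)$, and leave it undefined otherwise. The maps $\chi$ for which $\rho_\chi$ is total and constant on $E$-classes form an effectively closed set, because every violation is witnessed by finitely many values of $\chi$ and at most one derivation. This set is non-empty, since some $\chi$ gives $\rho_\chi=\min$. An oracle of PA degree computes a member $\chi$, and $\rho_\chi$ is then a normaliser.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orders}]
The FVP follows from mimicking. In (b), rewriting would give a computable normaliser by Example~\ref{ex:normalisers}.

For (a), suppose that the FVP holds for a decidable order. The equations preserve size and names, so classes are finite and computable. Hence $\min$ is computable. To see that it is a normaliser, we use the tupling argument of~\cite{CF} with $\langle u,u'\rangle=\fn(u,u',\ze,\ze)$. No equation applies at a root $\fn$, so both $\equiv$ and $\min$ act componentwise on nested pairs. Each variant of the tuple $\langle g(\vec x),\vec x\rangle$ therefore has the form $\langle r,\vec l\,\rangle$ with $g(\vec l)\equiv r$. The rules $g(\vec l)\to r$, with any names replaced by variables, make $\min$ coherent. This contradicts Theorem~\ref{th:nf}.
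\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rules}]
Take a machine that reaches its final state $h$ on input $(e,\ell)$ exactly when $W_e$ has more than $\ell$ elements. Let $K=\{0,1\}$, and let $\Gamma_e$ consist of:
\begin{itemize}
\item $(\alpha,\alpha,\{(1,1)\})$, with $\alpha=\mathit{init}(y,z)$;
\item each step pair, with allowed colours $K^2\setminus\{(1,0)\}$;
\item $(\alpha,\alpha,\{(0,0)\})$, with $\alpha=h(t,\bar e,n,\vec x)$.
\end{itemize}
The signature of $E_{\Gamma_e}$ does not depend on $e$. Let $\lambda(q)=1$ exactly when $q=p(t,y,z,\vec x)$ and the run on input $(|y|,|z|)$ is in configuration $(p,|\vec x|)$ after $|t|$ steps. This colouring is computable and independent of $e$. Let $>$ be $>_\lambda$.

Suppose that $W_e$ has exactly $N$ elements. The colouring $\lambda$ satisfies the first two kinds of constraint, and satisfies the last whenever $|n\sigma|\ge N$. By Theorem~\ref{th:pos}, $E_{\Gamma_e}$ has the FVP for $>$. On the other hand, $\Gamma_e$ has no solution at a level $\ell<N$, because colour $1$ would propagate along the halting run on $(e,\ell)$. By Theorem~\ref{th:neg}(a), the number $d$ computed from any background and complete set of rules satisfies $d\ge N$.

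Given $x$, compute an index $e(x)$ such that $W_{e(x)}=\{0,\dots,T-1\}$ if the computation of $\varphi_x(x)$ halts after exactly $T$ steps, and $W_{e(x)}=\emptyset$ if it does not halt. Set $E_x=E_{\Gamma_{e(x)}}$. Every $W_{e(x)}$ is finite, which gives (a). An algorithm as in (b) would yield a total computable function $d(x)$ that bounds the running time of $\varphi_x(x)$ whenever it halts. This would decide the halting problem.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsubsection{Consequences for verifiers}
A procedure that outputs a rewrite theory mimicking its input also outputs a complete set of rules. By Theorem~\ref{th:rules}, it must fail on some theory with the FVP. This applies to the procedure of~\cite{CF} with any effective choice of orders and optimisations, and with any background over separate symbols.

For $E_*$, the rules are easy to write down. As $N=0$ in its construction, they are the identity rules and the equations of $E_*$ themselves. They give a correct unification algorithm by~\cite[Sec.~IV]{CF}, although the normal forms that justify it cannot be computed. Allowing undecidable orders in the definition of a rewrite theory thus strictly enlarges the class of theories covered.

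\subsubsection{Recognising the theories that have rules}
If $W_e$ is infinite, then $\Gamma_e$ has no solution at any level, so $E_{\Gamma_e}$ has no complete set of rules modulo any background. Finiteness of $W_e$ is $\Sigma^0_2$-complete~\cite{Soare}. The existence of a complete set of rules is therefore $\Sigma^0_2$-hard, although this property mentions no order.

\subsubsection{Limitations and future work}
Our theories are built for the proofs and do not model deployed primitives. Their equations repeat variables, and the descent depends on this. We do not know whether the results hold for linear theories.

The lower bounds concern valid rules over the given symbols, background symbols and defined symbols. They do not cover backgrounds that share symbols with $E$. Some restriction is needed there, since a theory trivially has a complete set of rules modulo itself. They also leave room for encodings with new constructors that are not definable by terms, and for unification algorithms that do not use variants. In particular, the word problem of $E_\Gamma$ is decidable uniformly in $\Gamma$. We leave open whether a single algorithm decides the word problem for all theories promised to have the FVP modulo $\emptyset$.

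\appendices

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

Fix a computable ordering of $\F\cup\N$ of type $\omega$ in which $\F$ comes first. Let $\succ$ compare ground terms by size, then by root, then by their arguments from left to right. It is a decidable well-order, closed under contexts and invariant under order-preserving renamings.

Let $\mathrm{sk}(t)$ be the skeleton of $t$, and $w(t)$ its number of occurrences of wrong cells. On ground terms, $>_\lambda$ compares the triples
\[
(\mathrm{sk}(t),\ w(t),\ t)
\]
lexicographically, using $\succ$ for the first and last components. This is a well-order, decidable relative to $\lambda$. Renamings do not change $w$, so it is invariant under those that preserve the order. The members of an $E$-class share their skeleton, and the normal one has the fewest wrong cells. It is therefore the least.

Let $t>_\lambda t'$ and let $C$ be a ground context. If the skeletons of $t$ and $t'$ differ, then $C[t]>_\lambda C[t']$ because $\succ$ is closed under contexts. If they agree, each cell of $C$ is wrong in $C[t]$ exactly when it is wrong in $C[t']$. Hence $w(C[t])-w(C[t'])=w(t)-w(t')$, and again $C[t]>_\lambda C[t']$.

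For a term $t$ with variables, let $t>_\lambda t'$ when $t'$ is obtained by replacing one or more occurrences of maximal ground subterms of $t$ by smaller ground terms. The resulting relation is transitive, decidable relative to $\lambda$, and invariant under order-preserving renamings. After applying a context or a substitution, each replaced occurrence lies inside a maximal ground subterm, which decreases by the previous paragraph. The relation is thus closed under both operations. Substituting $\ze$ for all variables shows that it is well founded.\qed

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Property T1 follows by induction on $t$.

For T2 and T3, let $t$ and $t'$ differ by one equational step, at a position of length $p$. We claim that $\tau_m(t)=\tau_m(t')$ if the step uses $B$, or if it uses $E_\Gamma$ and $m\ge p+6$. We use induction on $p$, for all $m$.

\emph{Case $p=0$, with an equation $l=r$ of $B$.} Both sides consist of variables and symbols of $\G$. So $T_m(l\sigma)=l\sigma'$ and $T_m(r\sigma)=r\sigma'$, where $x\sigma'=T_m(x\sigma)$.

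\emph{Case $p=0$, with an equation $\cl_i(P,z)=\cl_j(P,z)$.} The node and cell symbols of each side lie at depth at most $5$. As $m\ge6$, none of them is cut. The variables $n$, $v_1$ and those of $\alpha_k,\beta_k$ occur only in arguments that $T_m$ copies unchanged. All occurrences of $v_2$ and $v_3$ receive $T_{m-6}$. Every other variable occurs once. So $T_m(\cl_i(P,z)\sigma)=\cl_i(P,z)\sigma'$ for a substitution $\sigma'$ independent of $i$, and the same equation relates the two images.

\emph{Case $p>0$.} If the root is in $\G$, use the induction hypothesis. If it is in $\Delta\cup I$, use $t\equiv t'$. Otherwise $t$ is a node or a cell. If $m=0$, the step uses $B$, so $\nu_t=\nu_{t'}$. If $m>0$, the argument containing the step is either copied unchanged or receives $T_{m-1}$. In the first case its value in $\M$ is preserved, and in the second the induction hypothesis applies.

The claim gives T2. For T3, search for a derivation of $l\equiv r$, and let $d$ be $6$ plus the largest length of a position of one of its steps (or $6$ if it has none). Instantiate the derivation by $\sigma$, mapping any further variables to $\ze$. The positions of the steps do not change, so the claim applies to each of them.

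For T4, it suffices to show that if $\tau_m(t)$ is a node or a cell, then $m>0$ and its fourth argument, respectively its content, lies in $\M_{m-1}$. Let $Z$ be the set of values $\tau_m(u)$, where $u$ ranges over the maximal subterms of $t$ not rooted in $\G$. Then $Z\subseteq\N'\cup U_\F$, and $\tau_m(t)$ belongs to the $\G$-subalgebra generated by $Z$.

Now $\tau_m(t)\in U_\F$ is itself a free generator of the $\G$-algebra $\M$. In a free algebra of a non-trivial theory, no generator is generated by the others. Hence $\tau_m(t)=\tau_m(u)$ for one of these subterms $u$. By uniqueness of roots up to colour, $m>0$ and $u$ is a node or a cell accordingly. Uniqueness of arguments and the definition of $T_m(u)$ conclude the proof.\qed

\end{document}
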